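# The maximal efficiency of Regula Falsi methods with a scaling factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Scaling Factor Regula Falsi (SFRF) method is specified by a function of two dimensionless ratios. We determine the best worst-case efficiency per evaluation of the *tame* methods of this family. These use finitely many formulas with values in $(0,1]$, definable in an o-minimal structure, and choose among them according to the step number and the past sign inversions. At simple roots without inflection, for functions with Lipschitz second derivative, the optimum is $5^{1/3}=1.7099\ldots$ At roots of unknown real multiplicity $m>1$ with a Lipschitz cofactor, it is $\sqrt\varphi=1.2720\ldots$, where $\varphi$ is the golden ratio. One explicit method attains both values, for the radius of the bracket, from every bracket whose only root is of one of these two kinds. At the simple roots a single formula suffices.

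*Keywords:* Modified Regula Falsi; Bracketing; Efficiency index; Multiple roots; Lower bounds

## 1. Introduction

Regula Falsi keeps a root of $f(x)=0$ enclosed, but it converges slowly when one end of the bracket stays fixed. The classical remedy multiplies the ordinate at that end by a factor $\gamma$. The Illinois [5], Pegasus [6], Anderson–Björck [2] and Ford [9] methods differ only in this factor.

At simple roots the best of them is still the Anderson–Björck method of 1973. Its efficiency is $5^{1/3}$ for some functions and $8^{1/4}$ for others.

Fernández-Díaz and Menéndez-Pérez [8] observed that these factors all have the form $\gamma=F(\xi,\zeta)$, with two ratios of ordinates as arguments. They report that the classical choices are linear at multiple roots, and they give a superlinear choice for known multiplicity. They suggest that other functions $F$ could outperform the known ones and serve for both simple and multiple roots. This raises two questions. How efficient can a scaling factor be? Can it be superlinear when the multiplicity is unknown?

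General complexity results do not settle these questions. Brent, Winograd and Wolfe [3] proved that derivative-free iterations have order at most $2$ per evaluation, and Colbrook [4] recently proved the Kung–Traub bound for iterations without memory. An SFRF method lies between these two settings. It sees only two ratios, but its scaled ordinate is a real number in which it can try to store information about $f$. A bound for the whole family has to control this memory.

We answer both questions for tame methods and for the two function classes defined in Section 2. Sections 3 and 4 prove that no such method exceeds $5^{1/3}$ at all simple roots, or $\sqrt\varphi$ at all multiple roots. Section 5 constructs a method that reaches both limits.

Several ingredients come from earlier work. Perturbing $f$ without changing the observed values is the standard adversary argument [3,4]. The three-evaluation cycle of order five is due to Anderson and Björck. Lengthening a step in order to cross the root occurs in the enclosure methods of Alefeld and Potra [1]. Outside the SFRF family, and without a bracket, King [11] obtained order $\varphi$ with two evaluations at roots of unknown multiplicity.

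## 2. The framework and the main results

The points at which $f$ is evaluated are called *nodes*.

**Algorithm 1** (SFRF [8]). The state consists of an *anchor* $a$, a stored ordinate $\tilde f_a$, and the newest node $b$. Initially $\tilde f_a=f(a)$ and $f(a)f(b)<0$.

1. Put $t=-f(b)/\tilde f_a$ and evaluate $f$ at $c=(b+ta)/(1+t)$. Stop if $f(c)=0$.
2. If $f(c)f(b)<0$ (*inversion*), replace $(a,\tilde f_a,b)$ by $(b,f(b),c)$.
3. Otherwise put $\xi=f(c)/f(b)$ and $\zeta=-f(c)/\tilde f_a$. Replace $(a,\tilde f_a,b)$ by $(a,\gamma\tilde f_a,c)$, where $\gamma=F(\xi,\zeta)\in(0,1]$.

An evaluation is a *secant step* if it is the first one or follows an inversion. Otherwise it is a *modified step*.

We take the root $\alpha$ as origin. At a modified step, $x,y$ denote the last two nodes and $z$ the new one, oriented so that $a<0<y<x$. We write

$$t=\frac{\zeta}{\xi}=\frac{x-y}{y-a},\qquad t'=\frac{\zeta}{\gamma}=\frac{y-z}{z-a},\qquad \rho=\frac{y}{y-a},\qquad \tau=\frac{y-z}{y-a}. \tag{1}$$

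The method determines $\tau$ from $(\xi,\zeta)$, but it does not know $\rho$. Since $\gamma\le1$, each new node lies between the Regula Falsi point and the anchor.

**Definition.** A method is *tame* if it uses a finite list of functions $F$, all definable in one o-minimal expansion of the real exponential field. The choice from the list may depend arbitrarily on the step number and on which earlier steps inverted.

By Wilkie's theorem [14], this covers every finite formula built from arithmetic, real powers, $\exp$, $\log$, case distinctions and solutions of equations in these terms. It covers all the SFRF methods tested in [8].

**Definition.** A root is of *class $\mathcal S$* if $f''$ is Lipschitz near $\alpha$ and $f'(\alpha)f''(\alpha)\ne0$. It is of *class $\mathcal M$* if, near $\alpha$,
$$f(s)=\pm\operatorname{sign}(s-\alpha)\,|s-\alpha|^m e^{g(s)}$$
with a real $m>1$ and a Lipschitz function $g$.

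After $i$ evaluations, let $\Delta_i$ be the radius (length) of the bracket, and let $e_i$ be the distance from $\alpha$ to the nearest node. A cycle of $N$ evaluations with order $r$ has efficiency $r^{1/N}$ [13]. Accordingly we measure $(\log 1/e_i)^{1/i}$ and $(\log1/\Delta_i)^{1/i}$. Put
$$\lambda=5^{1/3},\qquad \nu=\sqrt\varphi .$$

**Theorem 1.** *For every tame method and every $\delta>0$, there are a function with a single root of class $\mathcal S$ and a starting bracket for which the method never stops and*
$$\limsup_{i\to\infty}\,(\log1/e_i)^{1/i}\le\lambda+\delta .$$
*The same holds for class $\mathcal M$ with $\nu$ in place of $\lambda$. The multiplicity can be taken in any prescribed open subinterval of $(1,\infty)$.*

**Theorem 2.** *There is a tame method with the following property. Let $f$ be continuous, with exactly one root in the starting bracket. Unless the root is hit exactly,*
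$$\liminf_{i\to\infty}\,(\log1/\Delta_i)^{1/i}\ge\begin{cases}\lambda&\text{if the root is of class }\mathcal S,\\ \nu&\text{if the root is of class }\mathcal M.\end{cases}$$
*The method is told neither the class nor the multiplicity. The assertion for class $\mathcal S$ also holds for a method with a single formula $F$.*

We record the behaviour of secant steps in short brackets.

In class $\mathcal S$, the secant through $x$ and $y$ vanishes at
$$-k(x,y)\,xy,\qquad k(x,y)=-f[0,x,y]/f[x,y]. \tag{2}$$
The function $k$ is Lipschitz and, after a reflection, positive. Hence every Regula Falsi point is positive and modified steps have $a<0$. An inverting modified step is followed by exactly two secant steps.

In class $\mathcal M$, take a bracket with anchor $y>0$ and newest node $z=-\beta y$. The secant point is
$$y\,\frac{\beta^me^G-\beta}{1+\beta^me^G},\qquad G=g(z)-g(y). \tag{3}$$
So the step inverts exactly when $\beta^{m-1}e^G>1$. In that case the new ratio is $(\beta^{m-1}e^G-1)/(1+\beta^me^G)$, which is bounded away from $1$ from below. The next secant step therefore does not invert.

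## 3. General properties of tame methods

We use four standard facts on o-minimal structures [7]:

- A definable function of one variable is piecewise monotone.
- The number of pieces is bounded in a definable family.
- Definable functions are $C^2$ outside a set of lower dimension.
- Definable choice holds.

### 3.1. Orders and variations

Consider definable functions $V(\varepsilon,\theta)$, where $\varepsilon\downarrow0$ and $\theta$ ranges over an open box. For fixed $\theta$ the *order*
$$\operatorname{ord}V=\lim_{\varepsilon\downarrow0}\frac{\log|V|}{\log\varepsilon}\in[-\infty,\infty]$$
exists. Write $E=\varepsilon\,\partial/\partial\varepsilon$.

**Lemma 1.** *Given countably many definable functions, almost every $\theta$ has the following properties, for those functions $V$ that are defined at $(\varepsilon,\theta)$ for all small $\varepsilon$.*

1. *For small $\varepsilon$, $V$ is $C^2$ near $(\varepsilon,\theta)$, and each finite tuple of the functions has constant rank there.*
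2. *$\operatorname{ord}EV\ge\operatorname{ord}V$ and $\operatorname{ord}\partial V/\partial\theta_j\ge\operatorname{ord}V$.*
3. *If $V\to0$ and $V$ has finite order, then $E\log|V|$ is positive and has order $0$.*

*Proof.* The exceptional sets in (1) have lower dimension, so almost every line $\theta=\text{const}$ meets each of them finitely often.

Suppose that the second inequality in (2) fails on a set of positive measure. Then there are $s<s'$, a number $\varepsilon_0$, and a set of positive measure on which $|\partial_jV|\ge\varepsilon^s$ and $|V|\le\varepsilon^{s'}$ for all $\varepsilon<\varepsilon_0$. Some line in direction $j$ meets this set in positive length. On that line $V$ has boundedly many monotone pieces, so the integral of $|\partial_jV|$ over $\{|V|\le\varepsilon^{s'}\}$ is $O(\varepsilon^{s'})$. This is a contradiction. The inequality for $E$ follows by integrating over $[\varepsilon/2,\varepsilon]$, since $EV$ eventually has constant sign.

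In (3), the sign follows from monotonicity, and the order is nonnegative by (2). A positive order would make $\log|V|$ converge. □

We apply the lemma to all functions definable from the finitely many data at hand, and fix such a $\theta$.

A *variation* is a combination $D=c_0E+\sum c_j\partial/\partial\theta_j$ whose coefficients are definable germs in $\varepsilon$ of nonnegative order. The order of a differential form is the least order of its values on variations. By Lemma 1, $\operatorname{ord}dV\ge\operatorname{ord}V$.

Eliminating with the largest coefficient of a nonzero form $\omega$ gives a basis of the variations in which all members but one are annihilated by $\omega$. Thus, for forms $\omega_1,\omega_2$ of nonnegative order and any form $\omega$, there is a variation $D$ with
$$\omega(D)=0,\qquad \min\{\operatorname{ord}\omega_1(D),\operatorname{ord}\omega_2(D)\}\le\operatorname{ord}(\omega_1\wedge\omega_2). \tag{4}$$

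At a modified step, a variation is *hidden* if it annihilates $\xi$ and $\zeta$. By constant rank, it then annihilates $\tau$.

### 3.2. The adversary

Put $\eta=1/\log(1/\varepsilon)$. Before each evaluation we shift the root without changing any recorded value of $f$. Each shift uses a new parameter $\theta_j\in(0,1)$.

Let $w_1,w_2,w_3$ be the evaluated nodes nearest to the current root, at distances $d_1\le d_2\le d_3$. A few auxiliary nodes outside the starting bracket ensure that there are three nodes on each side.

**Class $\mathcal S$.** Add $\theta_j\eta\psi$ to $f$. To define $\psi$, let $\chi$ denote a $C^2$ cutoff that falls from $1$ to $0$ across a gap between consecutive nodes as a quintic.

- If $d_3\ge2d_2$, take $\psi=d_3(s-w_1)(s-w_2)\chi$. Here $\chi=1$ between $w_1$ and $w_2$, and it falls across the two adjacent gaps.
- Otherwise, if $d_2\ge2d_1$, take $\psi=d_2^2(s-w_1)\chi$, with $\chi$ falling across the two gaps adjacent to $w_1$.
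- Otherwise take $\psi=|s-w_1|^3\chi$ on the bracket, with $\chi$ falling from $w_1$ to the other end, and $\psi=0$ outside.

In each case $\psi$ is $C^2$, vanishes at all nodes, and has $|\psi'''|=O(1)$. It is a polynomial of degree at most $8$ on the bracket, and $|\psi(\alpha)|\asymp d_1d_2d_3$. The root therefore moves by an amount comparable to $\theta_j\eta d_1d_2d_3$.

**Class $\mathcal M$.** Keep $g$ linear between consecutive nodes. When $\alpha$ or $m$ changes, redefine $g$ at the nodes so as to preserve the values of $f$.

The first shift moves $\alpha$ by $\theta_j\eta d_1d_2$. Moving $\alpha$ by $\delta\alpha$ changes the slope of $g$ between nodes $s_1,s_2$ by $O(|\delta\alpha|/|s_1s_2|)$. Here this is $O(\eta)$.

A second shift is made at modified steps for which $w_1,w_2$ lie on the same side of the root. Increase $m$ by
$$\delta m=\theta_{j+1}\,\eta\, d_3/(1+\log(1/d_1)),$$
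and move $\alpha$ so that $|(w_2-\alpha)/(w_1-\alpha)|^m$ is unchanged. Then
$$d_1\,\delta m\lesssim|\delta\alpha|\lesssim \eta\, d_1d_3 .$$
The slope of $g$ between $w_1$ and $w_2$ does not change. Every other pair of nodes has a member at distance at least $d_3$, so its slope changes by $O(\eta)$.

In both classes, a shift changes the distance from the root to each evaluated node by a factor $1+O(\eta)$.

A *configuration* consists of the state of Algorithm 1 with $0<|\tilde f_a|\le|f(a)|$, the three nearest nodes on each side, and the function on the bracket.

- In class $\mathcal S$ this function is a polynomial of degree at most $8$ with $|f'-1|\le\frac12$, $|f''+2|\le1$ and $|f'''|\le1$.
- In class $\mathcal M$ it is given by $\alpha$, $m$ and a linear $g$ with $|g'|\le1$.

Configurations form a finite-dimensional definable set.

A *block* consists of $N$ evaluations starting from a configuration. We omit the second shift in its first two steps. In a *family of blocks*, the starting configuration depends definably on $\varepsilon$, its radius tends to $0$, and its nodes are at distance at least $\varepsilon$ from the root. In class $\mathcal M$ the configuration also depends on its multiplicity $m_0$, which ranges over an interval and counts as one of the parameters $\theta$.

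From now on $\alpha$, $m$ and $f$ refer to the end of the block. The order of a node is the order of its distance from $\alpha$.

**Lemma 2.** *In a family of blocks, consider any shift, and let $\ell$ be its order. Thus $\ell$ is the order of $d_1d_2d_3$, $d_1d_2$ or $d_1d_3$, respectively. The node about to be evaluated has order at most $\ell$. There is a variation $D$ with $\operatorname{ord}D\alpha\le\ell$ that fixes the position of this node, all earlier nodes and their values.*

*Proof.* The derivative of a shift with respect to its own parameter has the same order as the shift. The new node does not depend on that parameter. By Lemma 1, its distance from the shifted root has order at most $\ell$. Later shifts preserve this order.

Among the given shift and all later ones, choose the last one of least order, and differentiate with respect to its parameter. Earlier shifts do not depend on this parameter. Later ones contribute terms of strictly higher order, by Lemma 1. □

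Sections 4.1 and 4.2 prove the following estimate.

**Theorem 3.** *There is an absolute constant $C$ such that, in every family of blocks of length $N$ and for almost every $\theta$, all nodes have order less than $C\lambda^N$ in class $\mathcal S$, and less than $C\nu^N$ in class $\mathcal M$.*

*Proof of Theorem 1 from Theorem 3.* Fix $N$, and let $L$ be $C\lambda^N$ or $C\nu^N$. There are finitely many ways to assign formulas to the inversion patterns of a block.

Consider a pair consisting of $\varepsilon$ and a configuration whose nodes are at distance at least $\varepsilon$ from the root. Call it *bad* if, for one of these assignments, every choice of shift parameters leaves some node within $\varepsilon^L$ of the root. The set of bad pairs is definable.

In class $\mathcal S$, suppose that bad pairs exist with arbitrarily small $\varepsilon$ and radius. Definable choice gives a family of blocks made of bad pairs, contrary to Theorem 3.

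In class $\mathcal M$, consider the multiplicities at which bad pairs with vanishing $\varepsilon$ and radius accumulate. They form a definable set. Suppose that it contains an interval. For each $\varepsilon_1$, the multiplicities of bad pairs with $\varepsilon$ and radius below $\varepsilon_1$ are dense in that interval. They therefore omit only boundedly many of its points. So all but finitely many $m_0$ in the interval occur for every $\varepsilon_1$, and definable choice again contradicts Theorem 3. Hence the set is finite. Choose $m_*$ outside it, in the prescribed interval.

Start with $s-s^2$, or with $\operatorname{sign}(s)|s|^{m_*}$, on a sufficiently short bracket $[-\varepsilon_0,\varepsilon_0]$. Run successive blocks with $\varepsilon_{j+1}=\varepsilon_j^L$, choosing parameters that keep every node at distance at least $\varepsilon_{j+1}$ from the root at the end of block $j$.

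The sum $N\sum_j1/\log(1/\varepsilon_j)$ is arbitrarily small when $\varepsilon_0$ is small. Hence the bounds defining a configuration persist, $m$ stays near $m_*$, and no bad pair is met. The perturbations converge to a function of the required class with all the recorded values. Throughout block $j$ we have $e_i\ge\varepsilon_{j+1}/2$, so
$$\limsup(\log1/e_i)^{1/i}\le L^{1/N}.$$
Taking $N$ large proves the theorem. □

## 4. The two efficiency limits

By Lemma 2, one evaluation at most triples the largest order of a node. We may therefore disregard a bounded number of steps at either end of a block. We may also assume that the largest initial order is positive, since otherwise all orders remain zero.

At a modified step, write
$$p=\operatorname{ord}x,\qquad q=\operatorname{ord}y,\qquad r=\operatorname{ord}z .$$

### 4.1. Simple roots

By (2), after the first steps we have $x/|a|\to0$ and $0<p\le q$. Put $k=k(x,y)$ and
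$$X=kx,\qquad \kappa=k(y-a),\qquad \sigma=\frac{\zeta}{1-\xi}.$$
Then (2) gives
$$\sigma=\rho(1+X),\qquad X=\kappa(\rho+t).$$
The pair $(t,\sigma)$ is equivalent to $(\xi,\zeta)$.

Let $T,R,S,K$ be the logarithmic differentials of $t,\rho,\sigma,\kappa$. These four quantities tend to zero and have finite order. For $t$ this uses $t\ge|f(x)/f(a)|$. By Lemma 1, the four forms have order $0$, and their values on $E$ are positive and of order $0$. Moreover,
$$S=R+\frac{X}{1+X}\Big(K+\frac{\rho R+tT}{\rho+t}\Big). \tag{5}$$
In particular, $R(D)\sim-XK(D)$ for hidden $D$.

The following three numbers measure how well the state pins down the curvature:
$$h=\operatorname{ord}(T\wedge R\wedge K),\qquad w=\operatorname{ord}(R\wedge K),\qquad n=\min_{D\text{ hidden}}\operatorname{ord}K(D).$$
Fix a hidden $D$ attaining $n$. Put $d=r-p-q$, the gain of the step over a secant step through $x$ and $y$, and $d^+=\max(d,0)$.

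**Lemma 3.** *The number $n$ is at most the third largest order of an evaluated node, and hence $n\le p$. Also*
$$w\le n\le h\le n+\operatorname{ord}(T\wedge S),\qquad d\le n .$$

*Proof.* The variation of Lemma 2 is hidden, and $R$ takes the value $-D\alpha/y$ on it. Together with (5), this gives the first assertion.

Evaluating $R\wedge K$ on $(E,D)$ gives $w\le n$. By (5), $h=\operatorname{ord}(T\wedge S\wedge K)$. Cramer's rule applied to a minor of least order gives $n\le h$. Evaluating this form on $D$ and two other variations gives the upper bound for $h$.

Finally, $D(\rho-\tau)=D\rho$ has order $\operatorname{ord}\rho+p+n$, while $\rho-\tau=\rho z/y$. Lemma 1 gives $r\le q+p+n$. □

Primes denote the quantities of the triple $(a,y,z)$. They are defined by the same formulas when $z<0$ and $r>q$, using logarithms of absolute values.

**Lemma 4.** *If $z>0$, then $n'\le p$ and $w'\le n-d^+$. If $r>q$, with either sign of $z$, then one of the following holds.*

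- **(I)** $h'\le n+w-d$.
- **(II)** *$d\le w$ and $h'\le p+w-d$. In addition, $h'\le h+n-d$ if $p<q$, and $w'\le w-d^+$ if $z>0$.*

*Proof.* The proof of Lemma 3 gives $n'\le p$ in both situations. Let $H$ be the set of variations annihilating $\tau$. On $H$,
$$R'=\frac yzR,\qquad K'=K+(\text{a form of order}\ge p), \tag{6}$$
because $k(y,z)/k(x,y)-1=O(x)$. In particular, $D\in H$ and $\operatorname{ord}R'(D)=n-d$.

*A sign argument.* Let $z>0$. Suppose that $D_1\in H$ satisfies $R(D_1)\sim-XK(D_1)$, and put $j=\operatorname{ord}K(D_1)$. Up to a term of order at least $p$,
$$(R'\wedge K')(E,D_1)=K(D_1)\Big(R'(E)+(1+o(1))K'(E)\frac{Xy}{z}\Big).$$
The two terms in parentheses are positive, so they cannot cancel. Since also $w'\le n'\le p$, we obtain
$$w'\le j-d^+. \tag{7}$$
Taking $D_1=D$ proves the first assertion.

Now let $r>q$. Since $T'(E)$ has order $0$, $h'$ is the least order of $R'\wedge K'$ on pairs from $H$. Let $\bar h$ be the corresponding least order of $R'\wedge K$. Let $u\ge0$ be the least order of $R'$ on $H$, so that $u\le n-d$. Let $w_0$ be the least order of a value of $R$ or $K$ on $H$. By (4), $w_0\le w$.

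*Case $u>w_0-d$.* All values of $R$ on $H$ have order greater than $w_0+p$. Thus some $D_1\in H$ has $\operatorname{ord}K(D_1)=w_0$, and $w_0<n\le p$. In $(R'\wedge K')(D,D_1)$, the first product has order $n-d+w_0$ and the second has larger order. This gives (I).

*Case $u\le w_0-d$.* Here $d\le w$. Choose $D_1\in H$ attaining $u$. Choose $D_0$ hidden for the primed triple and attaining $n'$.

The two products in $(R'\wedge K')(D_1,D_0)$ have orders $u+n'$ and at least $n'+q+w_0$. Since $-d<p\le q$, the first order is smaller. Therefore
$$h'\le u+p\le p+w-d .$$
By (6), $R'\wedge K'$ and $R'\wedge K$ differ on $H$ by a form of order at least $u+p$. It follows that $h'\le\bar h$.

If $\bar h\le n+w-d$, we have (I). Otherwise $\bar h>n+u$, so the two products in $(R'\wedge K)(D,D_1)$ cancel to leading order. Thus $R(D_1)\sim-XK(D_1)$ and $\operatorname{ord}K(D_1)=u+d\le w$. For $z>0$, (7) gives $w'\le w-d^+$.

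It remains to prove $\bar h\le h+n-d$ when $p<q$. We may assume $h<\infty$. Then $(t,\sigma)$ has rank two, and
$$d\tau/\tau=AT+BS$$
with definable functions $A,B$ of $(t,\sigma)$. Put
$$C_0=\frac{\kappa t}{1+X},\qquad \Gamma=A+BC_0 .$$
Since $p<q$, $C_0$ has order $p$. By (5) and (6),
$$\bar h=h+q-r+\operatorname{ord}\Gamma .$$

If $\operatorname{ord}B>0$, then $\operatorname{ord}A\le0$, because $d\tau/\tau$ has order $0$. Hence $\operatorname{ord}\Gamma\le0$.

If $\operatorname{ord}B\le0$, use that $D$ annihilates $A/B$. Then $D(\Gamma/B)=DC_0$ has order $p+n$, and Lemma 1 gives $\operatorname{ord}\Gamma\le p+n$.

In both cases $\bar h\le h+n-d$. □

Define the potential
$$\Phi=\begin{cases}2p+3q+2h+w,&p<q,\\ 5q+\max(q,2n)+2w,&p=q.\end{cases}$$

**Lemma 5.** *Suppose that $z<0$, and use the subscript $1$ for the next modified step, three evaluations later. Then $\Phi_1\le18q$ if $r\le q$, and $\Phi_1\le5(q+2r+h')$ if $r>q$. In either case $\Phi_1\le12q_1$ and $q_1\le2p_1$.*

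*Proof.* The two secant steps give
$$b=-k(y,z)yz,\qquad c=-k(z,b)zb .$$
The next triple is $(z,b,c)$, with $p_1=q+r$ and $q_1=q+2r$. Put $s=\max(q,r)$. Lemma 3 gives $w_1\le n_1\le s$. If $r=0$, then $p_1=q_1=q$ and $\Phi_1\le9q$. Assume from now on that $r>0$.

Before $c$ is evaluated, the three largest orders are $q+r$, $s$ and some $o\le q$. Take the variation $D_1$ of Lemma 2 at that moment. It satisfies
$$T_1(D_1)=0,\qquad \operatorname{ord}R_1(D_1)\le s+o-r .$$
Now $k(b,c)$ differs by a term of order at least $o$ from $-f[w_1,w_2,w_3]/f[w_1,w_2]$, formed at the three nearest nodes. The variation $D_1$ fixes this quotient. Therefore $\operatorname{ord}K_1(D_1)\ge o$.

Since $s+o-r<p_1+o$, equation (5) shows that $S_1(D_1)$ has the same order as $R_1(D_1)$. Evaluating $T_1\wedge S_1$ on $(E,D_1)$ and using Lemma 3 gives
$$h_1\le2s+q-r. \tag{8}$$
This proves $\Phi_1\le12q_1$. For $r\le q$ it also gives $\Phi_1\le12q+6r\le18q$.

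Let $r>q$, and put
$$Y=k(y,z)y,\qquad Z=k(y,z)|z|,\qquad l=\operatorname{ord}(d\log Y\wedge d\log Z).$$
Since $Y=\kappa'(\rho'+t')$ and $Z=\kappa'|\rho'|$, the form $d\log Y\wedge d\log Z\wedge K'$ has order $h'$. Hence $l\le h'$.

If $l\ge q$, then (8) gives $h_1\le r+l$, and $w_1\le r\le3q\le3l$.

If $l<q$, then up to forms of order at least $q$,
$$T_1=d\log Y,\qquad R_1=S_1=d\log Y+d\log Z,\qquad K_1=d\log Z .$$
So $w_1=\operatorname{ord}(T_1\wedge S_1)=l$, and again $h_1\le r+l$.

In both cases $\Phi_1=5q+8r+2h_1+w_1\le5(q+2r+l)$. □

*Proof of Theorem 3 for class $\mathcal S$.* By Lemmas 3–5, from the second modified step on we have $q\le3p$ and $\Phi=O(q)$. We also use $w\le n\le\min(h,p)$ throughout.

We first show that a non-inverting step gives $\Phi'\le1.7\,\Phi$. If $r>q$, then
$$\Phi'=3p+5q+3d+2h'+w'.$$
In case (II) with $p<q$, combine the two bounds on $h'$ as
$$2h'\le1.6(h+n-d)+0.4(p+w-d).$$
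Lemma 4 now gives the following bounds.

| Case | Bound on $\Phi'$ | Lower bound on $\Phi$ |
|---|---|---|
| $p<q<r$, (I) | $3p+5q+3n+2w$ | $2p+3q+2h+w$ |
| $p<q<r$, (II) | $3.4p+5q+3.2h+1.4w$ | $2p+3q+2h+w$ |
| $p=q<r$, (I) | $8q+3n+2w$ | $5q+2n+2w$ |
| $p=q<r$, (II) | $10q+3w$ | $6q+2w$ |
| $p<q=r$ | $5q+3p+2n$ | $2p+3q+2h$ |
| $p=q=r$ | $10q$ | $6q$ |

In each row the middle entry is at most $1.7$ times the last.

Next, an inverting step gives $\Phi_1\le5\Phi$. For $r\le q$ this follows from $\Phi\ge2p+3q\ge11q/3$. For $r>q$ we need
$$2p+3q+2d+h'\le\Phi .$$
In case (I), $2d+h'\le2n+w$. In case (II), $2d+h'\le h+n+w$ if $p<q$, and $2d+h'\le q+2w$ if $p=q$. Each of these bounds suffices.

Thus $\Phi$ grows by at most $1.7<\lambda$ in one evaluation, or by at most $5=\lambda^3$ in three. Since $q\le\Phi$, the estimate follows. □

### 4.2. Multiple roots

Let $q_i$ be the largest order of a node after evaluation $i$. Call evaluation $i$ a *jump* if $q_i>q_{i-1}$. Call a bracket *flat* if its two ends have the same order.

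After a jump the bracket is not flat. A flat bracket stays flat until the next jump. By (3), a secant step from a nonflat bracket neither jumps nor produces a flat bracket. By Lemma 2, always $q_{i+1}\le2q_i$.

Suppose that evaluation $i+1$ is a modified step. By (3), $\operatorname{ord}a\le p$, so $p=q_{i-1}$ and $q=q_i$. After the first steps $p>0$. Also $m-m_0$ has positive order.

Put $R=d\log\rho$. In this subsection, let $n$ be the least order of $R$ on hidden variations, attained at $D$, and put
$$U_i=q+n,\qquad w=\operatorname{ord}(R\wedge dm).$$
Then
$$q_{i+1}\le U_i\le q_i+q_{i-2}. \tag{9}$$
The first inequality follows from $D(\rho-\tau)=D\rho$. The second follows from Lemma 2, using the second shift if $p>q_{i-2}$ and the first shift otherwise. In particular $n\le p$.

If the bracket is not flat, evaluating $R\wedge dm$ on $(E,\partial/\partial m_0)$ gives $w=0$.

On variations fixing $t$, differentiating $\log\xi=m\log(y/x)+g(y)-g(x)$ gives
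$$\Xi:=\frac{x}{x-y}\,d\log\xi=mR-\Lambda\,dm+(\text{a form of order}\ge p), \tag{10}$$
where $\Lambda=x\log(x/y)/(x-y)$ has order $0$. Hence $\operatorname{ord}Dm\ge n$, with equality if $n<p$.

**Lemma 6.** *If evaluations $i+1$ and $i+2$ are both modified and $q_{i+1}-q_i>w$, then $U_{i+1}\le U_i+w$.*

*Proof.* Put $d=q_{i+1}-q_i$. On variations fixing $\tau$ we have $R'=(y/z)R$. Since $R'$ has nonnegative order, the values of $R$ on these variations have order at least $d$.

By (4), one such variation $D_1$ has $\operatorname{ord}D_1m=w_0\le w$. The value $(R'\wedge dm)(D,D_1)$ has order $n-d+w_0$, because its second product has order at least $n$.

This order is less than $q$. By (10) for the next step, $(R'\wedge\Xi')(D,D_1)$ has the same order. The variation $\Xi'(D_1)D-\Xi'(D)D_1$ is hidden at the next step, so $n'\le n-d+w$. □

**Lemma 7.** *Suppose that evaluation $i+1$ turns a nonflat bracket into a flat one. Then $q_{i+2}\le U_i$. If, moreover, evaluations $i$ and $i+3$ are jumps and $i+2$ is not, then evaluation $i+3$ is modified. In that case, if $2n<q$, its value of $w$ is at most $2n$.*

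*Proof.* Evaluation $i+1$ is an inverting modified step. Put $\beta=|z|/y$, which has order $0$, and put
$$J=\log(1+\beta)=\log(\tau/\rho).$$
Then $DJ=-R(D)$ has order $n$.

If the following secant step raises the order by $d>0$, then $d\le q$. Formula (3) forces $\operatorname{ord}(\beta-1)\ge d$. Lemma 1 gives $d\le n$, which is the first assertion.

Now make the additional assumptions. A secant step from a flat bracket can jump only if $\beta\to1$. By the remark after (3), this cannot happen after an inverting secant step. So evaluation $i+3$ is modified.

Assume $2n<q$. Since $q\le2p$, we have $n<p<q$. We claim that
$$\operatorname{ord}(dJ\wedge dm)\le n. \tag{11}$$
Suppose not, and write $\partial=\partial/\partial m_0$. Evaluating on $(\partial,D)$ and using (10) shows that $\partial J+\Lambda/m$ has positive order. Evaluating on $(E,\partial)$ shows that $EJ$ has positive order.

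By Lemma 1, $E\partial J=\partial EJ$ then has positive order, and therefore so does $E(\Lambda/m)$. This would make $\Lambda$ bounded, whereas $\Lambda\to\infty$ because $p<q$. This proves (11).

At evaluation $i+3$, the quantity $\rho/(1-\rho)$ has order $0$. By (3), it equals
$$\Theta=\frac{\beta-\beta^m}{1+\beta^m}$$
up to a term of order at least $q$. Now
$$\frac{\partial\Theta}{\partial\beta}=\frac{W}{(1+\beta^m)^2},\qquad W=1-m\beta^{m-1}-(m-1)\beta^m .$$
The derivative $\partial W/\partial\beta=-m(m-1)\beta^{m-2}(1+\beta)$ has order $0$. Lemma 1 and (11) give
$$\operatorname{ord}W\le\operatorname{ord}(dW\wedge dm)\le n .$$
Hence $\operatorname{ord}(d\Theta\wedge dm)\le2n<q$, as required. □

*Proof of Theorem 3 for class $\mathcal M$.* At a jump $i$, put $P=q_{i-1}$ and $Q=q_i$. Put $U=U_i$ if the next step is modified, and $U=Q$ otherwise.

Let the next jump be $i+j$, with values $P',Q',U'$. Always
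$$P'=Q,\qquad Q'\le2Q,\qquad Q'\le U'\le Q'+Q .$$
The following further bounds hold.

| Row | Gap $j$ | Bracket before the jump | Bound |
|---|---|---|---|
| 1 | $1$ | not flat | $U'\le U$ |
| 2 | $2$ | not flat | $U'\le Q+P$ |
| 3 | $2$ | flat | $Q'\le U$ |
| 4 | $3$ | not flat, or flat since $i+1$ | $U'\le2U$ |
| 5 | $3$ | flat only since $i+2$ | $Q'\le Q+P$ |

The nonflat cases follow from (9) and Lemma 6 with $w=0$. Rows 3 and 5 follow from the first assertion of Lemma 7.

For the flat case of row 4, put $n=U-Q$. If $2n\ge Q$, then $U'\le3Q\le2U$. Otherwise Lemma 7 gives $w\le2n$ at the jump. If $Q'-Q\le w$, then $U'\le Q'+Q\le2U$. If $Q'-Q>w$, Lemma 6 gives $U'\le2Q+w\le2U$.

Put $L=C\nu^i$. Say that jump $i$ is

- of *type A* if $P\le L\nu^{-2}$ and $U\le L$;
- of *type B* if $Q\le L\nu^{-1}$ and $U\le L\nu$.

We use $\nu^4=\nu^2+1$, $\nu^3>2$ and $\nu^5>3$. Substitution in the bounds above gives these transitions.

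- From type A, rows 2 and 4 lead to type A. Rows 1, 3 and 5, and all gaps $j\ge4$, lead to type B.
- From type B, rows 1 and 2 lead to type A. Row 3, and all gaps $j\ge3$, lead to type B.

The first jump after the disregarded steps has bounded $Q$ and $U$, so it is of type B for a suitable absolute $C$. Hence $q_i\le C\nu^i$ throughout. □

## 5. New SFRF methods

### 5.1. The scaling factors

We use the factors
$$\gamma_B=\min(\zeta,\tfrac12),\qquad \gamma_A=1-\xi,\qquad \gamma_S=\frac{1-\xi}{1+\xi\zeta\log(1+1/\zeta)} .$$
The first makes the step cover at least half of the bracket. The second is that of Anderson and Björck. The third lengthens their step slightly.

For multiple roots we fit a power law to three nodes. Seek $v\in(0,1)$ with
$$(1+t)\xi^v+t^{1-v}=1,\qquad t^v\le\tfrac14. \tag{12}$$
The proof of Lemma 9 shows that there is at most one solution. Put
$$\hat\rho=\frac{t\xi^v}{1-\xi^v}=\frac{t^v-t}{1+t^v},\qquad \tau=(1+\mu)\hat\rho,\qquad \gamma=\frac{\zeta(1-\tau)}{\tau}. \tag{13}$$
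Call this factor $\gamma_0$ when $\mu=\frac18$, and $\gamma_1$ when $\mu=\min(\frac18,2\hat\rho^{\,\varphi})$. If (12) has no solution, or if (13) is not in $(0,1)$, use $\gamma_A$ instead.

Every factor is safeguarded: it is replaced by $\max(\gamma,\gamma_B)$ if $\xi<1$, and by $\gamma_B$ if $\xi\ge1$. Thus $t'\le1$ whenever $\zeta\le\frac12$, with equality for $\gamma_B$. The safeguard has no effect on a step with $\tau\le\frac12$.

Say that a modified step has *type $j$* if it inverts and is followed by exactly $j$ secant steps.

**Algorithm 2.** Run Algorithm 1, choosing the factor for its modified steps in stages $j=1,2,\ldots$ Each stage has five phases.

1. Use $\gamma_S$ until a step is not of type 2.
2. Use $\gamma_A$ for $j$ steps.
3. Use $\gamma_B$ until a step inverts.
4. Use $\gamma_0$ once and then $\gamma_1$, leaving the phase as soon as a step is not of type 1.
5. Use $\gamma_B$ until a step inverts.

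The single formula for simple roots, with the same safeguard, is
$$F_*(\xi,\zeta)=\begin{cases}\gamma_S,&\xi\le(\zeta/\xi)^{3/4},\\ (1-\xi)/2,&\text{otherwise}.\end{cases} \tag{14}$$
Both methods are tame.

### 5.2. Local estimates

Call a modified step *fresh* if it directly follows a secant step. Write $\Delta=y-a$. Constants below may depend on $f$.

**Lemma 8.** *In class $\mathcal S$, a fresh step with $\gamma_S$ in a short bracket gives $-z\asymp y^2\log(1/x)$. It has type 2, and the next modified step has $y_1=O(y^5\log^2(1/y))$.*

*Proof.* Put $k_1=k(a,x)$ and $k_2=k(x,y)$. Then $y=-k_1ax$. The secant through $x,y$ vanishes at $s=-k_2xy$, and $\sigma=(y-s)/\Delta$.

With $\mu=\xi\zeta\log(1+1/\zeta)$ we have $t'=(1+\mu)\sigma$. Therefore
$$z=\frac{(1+\mu)(y\sigma+s)-\mu y}{1+t'},\qquad y\sigma+s=\frac{xy(k_1-k_2)}{1+k_1x}=O(y^2).$$
Since $\xi\asymp|a|$ and $\zeta\asymp x$, we have $\mu\asymp y\log(1/x)$. So the term $-\mu y$ dominates. The two secant steps then give $y_1\asymp yz^2$. □

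**Lemma 9.** *In class $\mathcal M$, consider a fresh step in a short bracket, and put $\beta=x/|a|$. Whenever (12) has a solution, $\hat\rho\le\rho(1+O(\Delta))$. If $\beta\le\frac15$, a solution exists and $\hat\rho=\rho(1+O(\Delta))$. In that range $\rho\asymp\beta$ and $\rho\le\beta$, and $\rho/\beta\to1$ as $\beta\to0$.*

*Proof.* We have $\beta\le2$ and
$$t=\beta^me^{O(\Delta)},\qquad \rho=\frac{\beta-t}{1+\beta},\qquad \xi=(y/x)^{m+O(x)}. \tag{15}$$
This gives the last sentence of the lemma.

Define $v_0$ by $\xi^{v_0}=y/x$. Then $v_0=1/m+O(x)$ and $t^{v_0}=\beta e^{O(\Delta)}$. The equation in (12) says that
$$H(v)=\log(1-\xi^v)-\log(1+t^{-v})+\log(1+1/t)$$
vanishes. We have
$$H(v_0)=\log(1+1/\beta)-\log(1+t^{-v_0})=O(\Delta).$$
Where $t^v\le\frac14$,
$$H'(v)\le\frac1v-\frac{\log(1/t)}{1+t^v}\le-0.07\log(1/t).$$
This proves uniqueness, and existence when $\beta\le\frac15$.

If a solution exists and $t^{v_0}\le\frac14$, the same bound gives $t^v=\beta e^{O(\Delta)}$. Comparing (13) with (15) then gives $\hat\rho=\rho(1+O(\Delta))$. If $t^{v_0}>\frac14$, then $v>v_0$. In that case $\hat\rho\le\rho$, since $t\xi^v/(1-\xi^v)$ decreases in $v$ and equals $\rho$ at $v_0$. □

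### 5.3. Proof of Theorem 2

**The brackets shrink.** On the starting bracket, $|f(s)|\asymp|s-\alpha|^m$, with $m=1$ in class $\mathcal S$. So $\xi$ is bounded.

Suppose that the radius has a positive limit. Then the number $t$ of Algorithm 1 tends to $0$ along non-inverting steps and to $\infty$ along inverting steps. If all late steps were secant steps, then $|f(x_i)/f(x_{i-1})|\to\infty$ for consecutive nodes, which is impossible.

A late modified step follows a non-inverting step, so its $\zeta$ is small. The safeguard gives $t'\le1$, and the step cannot invert. Thus eventually no step inverts. Algorithm 2 then reaches $\gamma_B$, for which $t'=1$. This contradicts $t\to0$.

Phases 3 and 5 always end, because each of their non-inverting steps at least halves the distance to the anchor.

**Class $\mathcal S$.** In a short bracket no step has type 1, so phase 4 ends. Hence either some phase 1 lasts forever, or phase 1 is entered by a fresh step in an arbitrarily short bracket. By Lemma 8, the latter phase also lasts forever. The same lemma shows that $\log(1/y)$ grows like a constant times $5^j$ over $j$ cycles of three evaluations. The radius at the next modified step is $O(y)$, which gives efficiency $\lambda$.

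**Class $\mathcal M$.** In a short bracket, $\xi=(y/x)^{m'}$ with $m'=m+O(x)>1$. The length $(x-y)\xi/(1-\xi)$ of the secant step through $x,y$ therefore satisfies
$$\frac{y}{m'}\Big(\frac yx\Big)^{m'-1}\le\frac{(x-y)\xi}{1-\xi}<y .$$
Consequently $\gamma_A$ never inverts, and any two consecutive steps with it reduce $y$ by a fixed factor.

With $\gamma_S$, the step is less than $1.82y$, since $\zeta\le2$. If it inverts, it has type 1. Thus phase 1 ends in a short bracket.

Suppose that some phase 4 lasts forever. Index its steps by $j$. Since $z=y(1-\tau/\rho)$, Lemma 9 gives, for large $j$,
$$\beta_{j+1}\le\min\{\tfrac17,\ 2.1\beta_j^\varphi+O(\Delta_j)\},\qquad \Delta_{j+1}\le1.2\rho_j\Delta_j\le1.2\beta_j\Delta_j. \tag{16}$$
Because $2.1\cdot7^{1-\varphi}<1$, we get $\beta_j\to0$.

Put $Z_j=\max(\beta_j,\Delta_j^{1/\varphi})$. By (16) and $\varphi^2=\varphi+1$,
$$Z_{j+1}=O(Z_j^\varphi).$$
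Each cycle uses two evaluations, so the efficiency is at least $\nu$.

It remains to show that some phase 4 does last forever. Otherwise there are arbitrarily late stages. In such a stage, phase 2 makes $y/|a|$ arbitrarily small. Phase 3 then inverts at once, and by (3) phase 4 starts with $\beta\le\frac15$ and arbitrarily small $\Delta$. The step with $\gamma_0$ has type 1 and gives $0.12\le\beta_1\le0.13$.

Put $J_j=\Delta_j/\beta_j^\varphi$. As long as $J_j$ is below a suitable constant, the margin $\mu$ dominates the error in Lemma 9. The step then has type 1, and
$$1.9\rho_j^\varphi\le\beta_{j+1}\le2.1\rho_j^\varphi,\qquad \frac{J_{j+1}}{J_j}\le\frac{1.2}{1.9^\varphi}\Big(\frac{\beta_j}{\rho_j}\Big)^\varphi .$$
In these steps (13) lies in $(0,1)$, because the step crosses the root and the Regula Falsi step does not.

The ratios $\beta_j$ decrease at least geometrically. The bound on $J_{j+1}/J_j$ is uniformly bounded, and it is less than $1$ after a bounded number of cycles. Since $J_1$ is arbitrarily small, $J_j$ stays below the required constant. This phase never ends, a contradiction.

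**The single formula (14).** If the radius did not tend to zero, the first part of the proof would give an infinite run without inversion. Along it $t\to0$, and hence $y\to0$ because $t\ge|f(x)/f(a)|$.

The second branch of (14) would give $z\sim-y$, an inversion. So eventually the first branch is always used, which means $y=O(x^{7/4})$. That branch gives $z=-k(x,y)xy+o(xy)$. The next condition $z=O(y^{7/4})$ would imply $x=O(y^{3/4})$, which is impossible. Therefore the brackets shrink.

Consider a late inverting modified step. By (2), the next modified step is fresh, with $t\asymp y$ and $\xi\asymp|z|$ in terms of the inverting step. If it uses the first branch, Lemma 8 applies. If it uses the second, its new node satisfies $z\sim-y$. In either case it inverts, and the following fresh step has $\xi=O(t)$. From then on only $\gamma_S$ is used, and Lemma 8 gives efficiency $\lambda$. □

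## 6. Comparison with other methods

The table lists efficiencies per evaluation. The values for the earlier methods are those reported in [8].

| Method | Simple root | Unknown multiplicity $m>1$ |
|---|---|---|
| Illinois | 1.442 | 1 |
| Pegasus | 1.642 | 1 |
| Ford's fourth method | 1.68 | 1 |
| Anderson–Björck | 1.68 to 1.71 | 1 |
| Algorithm 2 (guaranteed) | $5^{1/3}$ | $\sqrt\varphi$ |
| Limit for all tame methods (worst case) | $5^{1/3}$ | $\sqrt\varphi$ |

The limits belong to the SFRF family. At simple roots, King's bracketing methods [10] gain speed by avoiding secant steps, and generalized secant methods approach efficiency $2$ for sufficiently smooth functions [12].

Theorem 1 is a worst-case statement for classes $\mathcal S$ and $\mathcal M$. It does not determine the optimum for analytic functions or for multiplicities known to be integers. Nor does it cover scaling factors that are not tame. All results assume exact arithmetic, and we make no claim about performance at a fixed machine precision.

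## 7. Conclusions

For tame SFRF methods, the best worst-case efficiencies on classes $\mathcal S$ and $\mathcal M$ are exactly $5^{1/3}$ and $\sqrt\varphi$. The larger of the two Anderson–Björck values is thus the limit of the whole tame family on class $\mathcal S$, and formula (14) reaches it at every root of that class.

Scaling factors alone also give superlinear enclosures at roots of unknown real multiplicity. Algorithm 2 is optimal on both classes at once. To exceed either limit on these classes, a method must leave the tame SFRF family.

## References

[1] G.E. Alefeld, F.A. Potra, Some efficient methods for enclosing simple zeros of nonlinear equations, BIT 32 (1992) 334–344.

[2] N. Anderson, Å. Björck, A new high order method of regula falsi type for computing a root of an equation, BIT 13 (1973) 253–264.

[3] R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

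[4] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

[5] M. Dowell, P. Jarratt, A modified regula falsi method for computing the root of an equation, BIT 11 (1971) 168–174.

[6] M. Dowell, P. Jarratt, The Pegasus method for computing the root of an equation, BIT 12 (1972) 503–508.

[7] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[8] J.M. Fernández-Díaz, C.O. Menéndez-Pérez, A common framework for modified Regula Falsi methods and new methods of this kind, Math. Comput. Simulation 205 (2023) 678–696.

[9] J.A. Ford, Improved Algorithms of Illinois-Type for the Numerical Solution of Nonlinear Equations, Technical Report CSM-257, University of Essex, 1995.

[10] R.F. King, Methods without secant steps for finding a bracketed root, Computing 17 (1976) 49–57.

[11] R.F. King, A secant method for multiple roots, BIT 17 (1977) 321–328.

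[12] A. Sidi, Generalization of the secant method for nonlinear equations, Appl. Math. E-Notes 8 (2008) 115–123.

[13] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, 1964.

[14] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.
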